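\documentclass[11pt,reqno]{amsart}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title[Price equilibrium with two and three sectors]{Price equilibrium models are tractable with two sectors and intractable with three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We study price equilibrium models with $n$ commodities whose sectors are given implicitly by parametric optimization problems. No monotonicity of the excess supply is assumed. For two sectors with Lipschitz responses and arbitrary locally nonsatiated preferences, a deterministic algorithm finds an $\eps$-equilibrium after posting $O(n^2\eps^{-4})$ prices, up to logarithmic factors. For three sectors no polynomial bound is possible. We construct exchange economies with three consumers, whose preferences are continuous, monotone and convex, and whose demands have polynomial Lipschitz constants in prices and income. Reaching an inverse polynomial accuracy in these economies takes $2^{\Omega(n^{1/5})}$ demand queries, and $2^{\Omega(n^{1/5})}$ bits in any communication protocol between the consumers.}

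\section{Introduction}

We study markets for $n$ commodities in which each of $m$ sectors answers a price vector $p\in P$ by solving an optimization problem of its own. If $G_i(p)$ is the resulting net supply of sector $i$ and $F=G_1+\dots+G_m$, then an equilibrium is a price $p^*\in P$ with $\langle F(p^*),p-p^*\rangle\ge0$ for all $p\in P$. Hai, Muu and Quy \cite{HMQ} treat the case of one producer and one consumer. Their consumer minimizes expenditure at a prescribed utility level, and a consumer with a budget is included when the utility is positively homogeneous. Then $F$ is monotone, and for strongly convex data they approximate the equilibrium nearest to a given price. For a general Walrasian consumer, income effects destroy monotonicity. We ask whether a market with few sectors can still be cleared efficiently.

Polynomial bounds for price adjustment are known under gross substitutability \cite{BGH,CMV}, for quasilinear buyers \cite{PW}, and when the aggregate excess demand satisfies the weak axiom \cite{GCGG}. Papadimitriou and Yannakakis \cite{PY} showed that in general no process which observes excess demands reaches an $\eps$-equilibrium in time polynomial in $n$ and $1/\eps$. Their argument rests on the hardness of Brouwer's problem \cite{HPV} and on Debreu's theorem \cite{De}, which uses as many consumers as commodities. With fewer consumers the excess demand is no longer arbitrary \cite{GP}, and for a fixed number of consumers this argument gives only bounds polynomial in $1/\eps$. The known results for that case are in fact positive. Echenique and Wierman \cite{EW} give an algorithm that is polynomial in $n$ for a fixed number of agents with well-behaved utilities; see \cite{DK,GTV} for piecewise linear utilities. These algorithms work with the utility functions themselves and restrict their form or regularity.

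We show that for general preferences the boundary of tractability lies between two and three sectors.
\begin{itemize}
\item With two sectors, polynomially many posted prices suffice, and each answer needs only polynomially many bits (Theorem \ref{two}). This covers the Walras model of \cite{HMQ} without homogeneity, and Arrow--Debreu economies with two consumers and any number of firms.
\item With three consumers, exponentially many queries are necessary, even if the algorithm sees individual demands and utilities and may vary incomes. The same bound holds for the number of bits in an arbitrary protocol, so no other mechanism can do better (Theorem \ref{three}).
\end{itemize}
To our knowledge, no superpolynomial lower bound at inverse polynomial accuracy was known for any bounded number of consumers.

The reason for the threshold is geometric. For two sectors the efficient prices form a chain, and we bisect this chain without ever observing a utility. For three consumers they form a surface, and we use the commodities to embed a planar grid of exponential size in it while keeping demand Lipschitz.

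Several ingredients are borrowed. Searching among efficient points goes back to Negishi \cite{Ne}, and minimization over small balls is used in \cite{CJ}. Our consumers have implicitly additive indirect utilities in the spirit of Hanoch \cite{Ha}, and their rankings resemble Scarf's primitive sets \cite{Sc}. Lifting a fixed point problem from queries to communication follows \cite{BR,RW}.

Section 2 collects four lemmas and Section 3 sets out the model. Section 4 gives the algorithm for two sectors, and Section 5 proves the lower bounds for three.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,t)$ for a closed ball, and $\Pi_C$ for the metric projection onto $C$. A \emph{$t$-ball} is a closed ball of radius $t$. Further, $t_+=\max\{t,0\}$, $\one=(1,\dots,1)$, and $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise.

\begin{lemma}\label{cut}
Let $C\subset\R^n$ be a convex body of diameter at most $1$ and let $0<\xi<1$. Points $x^1,x^2,\ldots\in C$ are chosen successively, and a vector $g^k\neq0$ is received after $x^k$. Put $C^k=\{q\in C:\langle g^j,q-x^j\rangle\le0\ \forall j\le k\}$. Under either of the following rules, $C^N$ contains no $\xi$-ball:

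(i) $x^{k+1}$ is the center of gravity of $C^k$, and $N=\lfloor3n\ln(1/\xi)\rfloor+1$;

(ii) $x^{k+1}=\Pi_C(x^k-\xi g^k/\|g^k\|)$, and $N=\lfloor\xi^{-2}\rfloor+1$.
\end{lemma}

Both rules are classical. In (i) each cut multiplies the volume by at most $1-1/e$ \cite{Gr}. In (ii), a form of the relaxation method \cite{Ag}, each step would decrease the squared distance to the center of such a ball by at least $\xi^2$.

A \emph{discrete Brouwer function} is a map $f:\{1,\dots,K\}^2\to\{0,\pm e_1,\pm e_2\}$ with two properties: $w+f(w)\in\{1,\dots,K\}^2$ for all $w$, and $f(w),f(w')$ are not opposite unit vectors when $\|w-w'\|_\infty\le1$. Such a map has a zero.

\begin{lemma}[{\cite[Theorem 2.2]{CT}}]\label{CT}
A randomized algorithm that finds a zero of every discrete Brouwer function on $\{1,\dots,K\}^2$ with probability at least $1/2$ makes $\Omega(K)$ evaluations in the worst case.
\end{lemma}

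The bound in \cite{CT} concerns the expected number of evaluations. It implies the form above because a zero can be checked and a failed run repeated.

\begin{lemma}[\cite{GPW}]\label{lift}
Consider a search problem with inputs in $\{0,1\}^J$, where $J$ is large, and let $I=J^{256}$. One party holds $\pi_1,\dots,\pi_J\in\{1,\dots,I\}$ and another holds $Y_1,\dots,Y_J\in\{0,1\}^I$. Suppose that a randomized protocol with $B$ bits solves the problem for the input $(Y_j(\pi_j))_{j\le J}$ with probability at least $2/3$. Then a randomized algorithm that reads $O(B)$ input bits solves the original problem with probability at least $1/2$.
\end{lemma}

A promise on the input is handled by accepting every answer when the promise fails. The last lemma represents the order of the integers in low dimension. Embeddings of this kind are known in learning theory \cite{FSSS}, and the proof is the usual fingerprinting argument \cite{KN}.

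\begin{lemma}\label{order}
Let $b\ge1$ be an integer and $0<\beta<1$. There are $h=O(b^5/\beta^2)$ and vectors $\alpha_t\in\{0,1\}^h$, $\chi_a\in\R^h$, indexed by the integers $0\le t,a<2^b$, such that $\|\chi_a\|_1=b$ and
$$[t<a]\le\langle\chi_a,\alpha_t\rangle\le[t<a]+\beta .$$
\end{lemma}

\begin{proof}
Take a prime $\ell$ between $b^2/\beta$ and $2b^2/\beta$, and index the coordinates by $\{1,\dots,b\}\times\mathbb F_\ell^2$. For a binary word $c_1\dots c_j$, let $E(c_1\dots c_j)$ be the indicator of the set $\{(j,x,\sum_{k\le j}c_kx^{k-1}):x\in\mathbb F_\ell\}$. The inner product of two such vectors is $\ell$ for equal words, less than $b$ for distinct words of equal length, and $0$ for words of different lengths. Write $a$ and $t$ in binary, leading digit first, and put
$$\chi_a=\frac1\ell\sum_{j=1}^bE(a_1\dots a_j),\qquad \alpha_t=\sum_{j:\,t_j=0}E(t_1\dots t_{j-1}1).$$
The two sums share exactly one word if $t<a$, and none otherwise. The remaining terms contribute between $0$ and $b^2/\ell\le\beta$.
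\end{proof}

\section{The model}

Let $P\subset\R^n$ be a nonempty compact convex set of prices. A \emph{sector} is a map $G:P\to\R^n$, its net supply. We call it \emph{rational} if there is a function $v:P\to\R$ such that, for all $p,q\in P$,
\begin{equation}\label{rat}
\begin{aligned}
\langle G(p),q-p\rangle\ge0\ &\Longrightarrow\ v(q)\ge v(p),\\
\langle G(p),q-p\rangle>0\ &\Longrightarrow\ v(q)>v(p).
\end{aligned}
\end{equation}
Thus a sector gains from a price change that raises the value of its present trade. The function $v$ is quasiconvex, since at any point $p$ of a segment one of the two endpoints satisfies the first premise. The usual sectors are rational.

(a) A producer has $G(p)=S(p)\in\arg\max\{p^Tx-c(x):x\in X\}$. Take for $v$ the optimal value, which is convex with subgradient $S(p)$.

(b) The consumer of \cite{HMQ} has $-G(p)=D(p)\in\arg\min\{p^Tx+t(x):x\in X,\ u(x)\ge M\}$. Take for $v$ the negative of the optimal value. Any sum of sectors of types (a) and (b) is a subgradient of a convex function, and so counts as one rational sector.

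(c) A consumer with budget $\omega$ has $-G(p)=D(p)\in\arg\max\{u(x):x\in X,\ p^Tx\le\omega\}$, where $u$ is locally nonsatiated at the chosen bundles. Take $v(p)=u(D(p))$. The premises in \eqref{rat} imply that $D(p)$ is affordable at $q$, in the second case with money to spare.

(d) An Arrow--Debreu consumer has $G(p)=y(p)-D(p)$. Here $y(p)$ is the endowment plus the consumer's shares in the profit maximizing plans of the firms, and $D(p)$ maximizes a locally nonsatiated utility subject to $p^Tx\le p^Ty(p)$. Since $p^TG(p)=0$ and $q^Ty(p)\le q^Ty(q)$, the argument in (c) applies.

For rational sectors $G_1,\dots,G_m$ with sum $F$, put
$$\gap(p)=\max_{q\in P}\langle F(p),p-q\rangle .$$
The equilibria are the zeros of this function, and $p$ is an \emph{$\eps$-equilibrium} if $\gap(p)\le\eps$. In an Arrow--Debreu economy $P$ is the unit simplex $\Delta$ and $p^TF(p)=0$. The condition then has its usual meaning: the excess demand for every commodity is at most $\eps$.

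\section{A price adjustment algorithm for two sectors}

Let $G_1,G_2$ be rational sectors that are bounded by $L$ and $L$-Lipschitz on $P$, and let $0<\eps\le L$. We choose the unit of account so that $P$ has diameter at most $1$, and we fix an $r$-ball $B_0\subset P$ relative to the affine hull of $P$. After projecting the $G_i$ onto the direction of this hull and dividing them and $\eps$ by $L$, we may assume that $P$ has nonempty interior and $L=1$. The functions $v_1,v_2$ appear only in the analysis. Put
$$\gamma=\frac{\eps}{10},\qquad\rho=\frac{\gamma^2}{20},\qquad\theta=\frac{r\gamma^2}{16},\qquad\eta=\frac{\rho^3}2,\qquad\xi=\frac{\eta^2\theta}2,$$
and fix one of the rules of Lemma \ref{cut} together with its number $N$.

When a price $x$ is posted, sector $i$ returns a \emph{report} $\tilde G_i(x)$. The report is zero if $G_i(x)=0$. Otherwise it is a nonzero vector within $\xi$ of $G_i(x)$ whose normalization is within $\xi$ of $G_i(x)/\|G_i(x)\|$. The exact value is a report, and a report can also be written with $O(n\ln(1/\xi))$ bits. Let $H_i(x)=\emptyset$ if the report is zero, and otherwise
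$$H_i(x)=\{q\in P:\langle\tilde G_i(x),q-x\rangle\le\xi\|\tilde G_i(x)\|\}.$$
By \eqref{rat},
\begin{equation}\label{H}
q\in H_i(x)\ \text{ if }\ v_i(q)<v_i(x),\ \text{ or if }\ v_i(q)=v_i(x)\text{ and }H_i(x)\ne\emptyset .
\end{equation}
A \emph{run} on a convex body $C\subset P$ consists of $N$ steps of the rule with reports as the vectors $g^k$. It is broken off if a report is zero. By Lemma \ref{cut}, no $2\xi$-ball lies in $C$ and in all the sets $H_i(x)$ that correspond to the reports used in a run.

For a posted price $x$ and $\lambda\in[0,1]$ define
$$\varphi(x,\lambda)=\max_{q\in P}\langle\lambda\tilde G_1(x)+(1-\lambda)\tilde G_2(x),x-q\rangle .$$
We say that $x$ has \emph{type} 1 if $\varphi(x,\lambda)<2\gamma$ for some $\lambda\ge1/2$, and \emph{type} 2 if this holds for some $\lambda\le1/2$. If $x$ has no type, the minimax theorem gives a point $q(x)\in P$ with $\langle\tilde G_i(x),x-q(x)\rangle\ge2\gamma$ for $i=1,2$. For $x,q\in P$ and $t=\gamma/4$, the set
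$$B[x,q]=(1-t)x+t(1-t)q+t^2B_0$$
is a $\theta$-ball in $P$. The algorithm uses two procedures.

\medskip
{\it Improve$(p)$.} Post $p$, and set $y^0=p$, $Q_1=H_1(p)$, $Q_2=H_2(p)$. For $k=1,2,\dots$ do the following, with $i=1$ for odd $k$ and $i=2$ for even $k$.
\begin{itemize}
\item Make a run on $C_k=P\cap B(y^{k-1},\rho+k\eta)$ with the reports of sector $i$. Intersect $Q_i$ with $H_i(x)$ for every price $x$ of the run.
\item If $Q_1\cap Q_2$ contains no $\theta$-ball, post $y=y^{k-1}$ and return the \emph{record} $(y,Q_1,Q_2)$. Its type is the type of $y$.
\item Otherwise set $y^k=\Pi_{Q_i}(y^{k-1})$.
\end{itemize}

{\it Compare.} Let $(y,Q_1,Q_2)$ be a record of type 1 and $(y',Q_1',Q_2')$ a record of type 2. Post $\lceil2/\gamma\rceil+1$ equally spaced prices from $y$ to $y'$, and pick one of them, $x$, that has no type. Declare the pair \emph{ordered} if $B[x,q(x)]\subset Q_2$, and \emph{reversed} otherwise.

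\medskip
ALGORITHM

{\it Initialization.} Let $\A_1$ and $\A_2$ be empty lists, and let $p^1$ be the first point of a run on $P$. Whenever a posted price $x$ satisfies $\varphi(x,1/2)\le4\gamma$, also inside a procedure, stop and output $x$.

{\bf Iteration} $k=1,\dots,N$. Call Improve$(p^k)$. Let $i$ be the type of the record and $j=3-i$. Compare the record with every member of $\A_j$.
\begin{itemize}
\item If all these pairs are ordered, append the record to $\A_i$ and set $g^k=\tilde G_j(p^k)$.
\item Otherwise set $g^k=\tilde G_i(p^k)$.
\end{itemize}
Continue the run on $P$ with $g^k$ to obtain $p^{k+1}$.

\begin{theorem}\label{two}
(i) The algorithm is well defined and outputs an $\eps$-equilibrium.

(ii) Put $\ell=\ln(2L/(r\eps))$. With the first rule of Lemma \ref{cut}, the algorithm posts $O(n^2(L/\eps)^4\ell^2)$ prices, and the two sectors can carry it out by exchanging $O(n^3(L/\eps)^4\ell^3)$ bits. With the second rule it posts $(L/(r\eps))^{O(1)}$ prices, independently of $n$.
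\end{theorem}

\begin{proof}
An output $x$ satisfies $\gap(x)\le2(4\gamma+\xi)\le\eps$. To prove (i), we assume that the stopping test is never met and derive a contradiction.

{\it Step 1. Two local facts.} First, if $\langle\tilde G_i(x),x-q\rangle\ge2\gamma$, then
\begin{equation}\label{ball}
v_i(z)<v_i(x')\qquad\forall z\in B[x,q],\ \forall x'\in P\cap B(x,2\rho).
\end{equation}
Indeed, $\langle G_i(x),x-q\rangle\ge\gamma$. With $t=\gamma/4$ we can write $z=x+t(q'-x)$, where $q'\in P$ and $\|q'-q\|\le t$. Since $\|z-x\|\le t$,
$$\langle G_i(z),x'-z\rangle\ge t\langle G_i(z),x-q'\rangle-2\rho\ge t(\gamma-2t)-2\rho=\frac{\gamma^2}8-\frac{\gamma^2}{10}>0,$$
and \eqref{rat} gives \eqref{ball}.

Second, a posted price $x$ of type 1 and a posted price $x'$ of type 2 are more than $\gamma/2$ apart. Indeed, $|\varphi(x,\lambda)-\varphi(x',\lambda)|\le2\|x-x'\|+2\xi$. If $\|x-x'\|\le\gamma/2$, the convex function $\varphi(x,\cdot)$ is below $4\gamma$ at some $\lambda\ge1/2$ and at some $\lambda\le1/2$, so the test is met at $x$. In particular, no posted price has both types.

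{\it Step 2. The procedure Improve.} We show that Improve$(p)$ returns after at most $\rho^{-2}+1$ runs, and that its record has points $b_1,b_2\in P$ and \emph{levels} $\tau_i=v_i(b_i)$ with
\begin{equation}\label{rec}
\|b_i-y\|\le2\rho,\qquad\tau_i\le v_i(p),\qquad\{q\in P:v_i(q)<\tau_i\}\subset Q_i .
\end{equation}
Let $k\le\rho^{-2}+1$, so that $\rho_k:=\rho+k\eta\le2\rho\le1/2$, and let $i$ be the sector used in step $k$. Let $b^k$ minimize $v_i$ among the prices that have contributed to $Q_i$ by the end of this step, and put $b^{-1}=b^0=p$. We claim that $b^k$ can be chosen in $C_k$, and that, if step $k$ does not return,
\begin{equation}\label{ind}
\rho\le\|y^k-y^{k-1}\|\le\rho_k,\qquad\|b^k-y^k\|\le\eta .
\end{equation}

We argue by induction. Clearly $b^{-1}\in C_1$, and for $k\ge2$ we have $\|b^{k-2}-y^{k-1}\|\le\eta+\rho_{k-1}=\rho_k$. So the previous minimizer and all the new prices lie in $C_k$, and we may take $b^k\in C_k$.

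Suppose that step $k$ does not return. Then $Q_i$ contains a $\theta$-ball, and $b^k\in Q_i$ by \eqref{H}. Hence $a:=\|y^k-y^{k-1}\|\le\rho_k$. If $a\le\rho_k-\eta^2$, the homothety with center $y^k$ and ratio $\eta^2$ maps this ball to a $2\xi$-ball in $Q_i\cap C_k$, which the run has excluded. Thus $a>\rho_k-\eta^2\ge\rho$. The projection inequality gives $\|b^k-y^k\|^2\le\rho_k^2-a^2\le2\rho_k\eta^2\le\eta^2$, and \eqref{ind} follows.

If none of the steps $1,\dots,k$ returns, take $z$ in the current set $Q_1\cap Q_2$. The sets $Q_i$ only shrink, so $\|y^j-z\|^2\le\|y^{j-1}-z\|^2-\rho^2$ for all $j\le k$. Therefore $k\le\rho^{-2}$. When step $k$ returns, the points $b^k$ and $b^{k-1}$ lie within $2\rho$ of $y^{k-1}$, and by \eqref{H} they satisfy \eqref{rec} for their respective sectors.

Every record has a type. Otherwise \eqref{ball} and \eqref{rec} would give $B[y,q(y)]\subset Q_1\cap Q_2$.

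{\it Step 3. The procedure Compare.} Let the record of type 1 have points and levels $b_i,\tau_i$, and let the record of type 2 have $b_i',\tau_i'$. By Step 1, some posted price $x=(1-s)y+sy'$ has no type. The point $(1-s)b_i+sb_i'$ is within $2\rho$ of $x$. Hence \eqref{ball} and quasiconvexity give
$$v_i<\max\{\tau_i,\tau_i'\}\quad\text{on } B:=B[x,q(x)],\qquad i=1,2.$$
Neither record attains both maxima, since $B$ would then lie in $Q_1\cap Q_2$ or in $Q_1'\cap Q_2'$. Two cases remain. If $\tau_1<\tau_1'$ and $\tau_2'<\tau_2$, then $B\subset Q_2$. If $\tau_1>\tau_1'$ and $\tau_2'>\tau_2$, then $B\subset Q_1$, and so $B\not\subset Q_2$. Consequently,
\begin{equation}\label{cmp}
\begin{aligned}
\text{ordered}\ &\Longrightarrow\ \{v_1<\tau_1',\ v_2<\tau_2\}\text{ contains a $\theta$-ball},\\
\text{reversed}\ &\Longrightarrow\ \tau_1'<\tau_1\ \text{ and }\ \tau_2<\tau_2' .
\end{aligned}
\end{equation}

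{\it Step 4. The main loop.} Let $\sigma_1$ be the least level $\tau_1$ in $\A_2$, and let $\sigma_2$ be the least level $\tau_2$ in $\A_1$, with $\min\emptyset=+\infty$. The set
$$U=\{q\in P:v_1(q)<\sigma_1,\ v_2(q)<\sigma_2\}$$
only shrinks. We claim that it always contains a $\theta$-ball. If both lists are nonempty, this follows from \eqref{cmp}, because every pair in $\A_1\times\A_2$ is ordered. If only $\A_1$ is nonempty, take its record with $\tau_2=\sigma_2$. Its price $y$ is not of type 2, so $\varphi(y,0)\ge2\gamma$, and \eqref{ball} with $i=2$ gives the ball. The case where only $\A_2$ is nonempty is symmetric.

In iteration $k$ we have $g^k=\tilde G_l(p^k)$ for an index $l$ such that $\sigma_l\le\tau_l\le v_l(p^k)$, where $\tau_l$ is a level of the new record. This is clear if the record is appended, and follows from \eqref{cmp} otherwise. By \eqref{H}, $U\subset H_l(p^k)$, and in particular $g^k\neq0$. After $N$ iterations a $\theta$-ball therefore survives a complete run on $P$. Since $\theta\ge2\xi$, this is impossible, which proves (i).

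{\it Step 5. Counting.} An iteration posts $O(N\rho^{-2}+N/\gamma)$ prices, so the total is $O(N^2\eps^{-4})$. Moreover $1/\xi$ is polynomial in $1/(r\eps)$. Each posted price is determined by the earlier reports, so only the reports need to be transmitted. This proves (ii).
\end{proof}

\begin{remark}\rm
(i) With the second rule, the work between two posted prices consists of explicit convex programs over $P$.

(ii) The selection of the \emph{nearest} equilibrium, which \cite{HMQ} achieves in the monotone case, cannot be added at polynomial cost. Let $P=B(0,1/2)$ with guess $0$, let $\|z\|\le1/4$, and put
$$G_1(p)=\big(\tfrac14+\min\{\tfrac1{16},\|p-z\|\}\big)e_1,\qquad G_2(p)=-\tfrac14e_1 .$$
Both sectors are rational, with $v_1(p)=p_1=-v_2(p)$, and $z$ is an equilibrium. Every $0.01$-equilibrium of norm at most $0.26$ lies in the open ball of radius $1/16$ about $z$. Outside this ball the answers do not depend on $z$. By a volume argument there are at least $2^n$ choices of $z$ with disjoint balls, so $\Omega(2^n)$ queries are needed.
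\end{remark}

\section{Lower bounds for three sectors}

We now consider exchange economies with prices in $\Delta$. Each consumer has consumption set $\R^n_+$ and endowment $3\cdot\one$. We allow an income transfer $y\in[-1,1]$, so that a net trade $z$ is affordable if $\langle p,z\rangle\le y$. Equilibrium always refers to $y=0$.

\begin{theorem}\label{three}
For every large integer $d$ there are $n=O(d^5)$, $\eps=\Theta(1/d)$, and a family of such economies with $n$ commodities and three consumers, with the following properties.

(i) The utilities are continuous, quasiconcave and monotone. Consumer $i$ has an optimal net trade $Z_i(p,y)$, every other optimal trade only adds commodities of price zero to it, and
$$\|Z_i(p,y)-Z_i(p',y')\|_\infty\le O(d^2)\big(\|p-p'\|_1+|y-y'|\big).$$

(ii) Let a query $(i,p,y)$ return the exact trade $Z_i(p,y)$ and its utility. A randomized algorithm that finds an $\eps$-equilibrium of every economy in the family with probability at least $2/3$ makes $\Omega(2^d)$ queries in the worst case.

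(iii) Let each consumer know its own utility function, and let the consumers exchange arbitrary public messages, with shared randomness and unlimited computing power. A protocol that announces an $\eps$-equilibrium of every economy in the family with probability at least $2/3$ uses $\Omega(2^d)$ bits in the worst case.
\end{theorem}

The idea is as follows. Contracts are placed on a triangular grid of side about $2^d$. Consumer $i$ ranks them by the $i$-th barycentric coordinate and chooses a smoothed version of its best affordable contract. Market clearing forces the three consumers to choose the same contracts, all within one small cell. A Brouwer function then perturbs the volumes they wish to trade, and these volumes can agree only at a zero.

\begin{proof}
{\it Step 1. The contracts.} Let $K=2^d$, and let $f$ be a discrete Brouwer function on $\{1,\dots,K\}^2$. Extend it to $\{1,\dots,K+1\}^2$ by $-e_1$ where $w_1=K+1$ and by $-e_2$ at the other new points. Adjacent values are still never opposite. Put
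$$M=4K+4,\qquad T=\{s\in\mathbb Z_+^3:s_1+s_2+s_3=M\}.$$
For $s\in T$ let $w(s)$ be the point of $\{1,\dots,K+1\}^2$ nearest to $(\lfloor s_1/2\rfloor,\lfloor s_2/2\rfloor)$. Then, for $i=1,2$,
\begin{equation}\label{bd}
f(w(s))=-e_i\ \Rightarrow\ s_i\ge2,\qquad f(w(s))=e_i\ \Rightarrow\ s_3\ge2 .
\end{equation}
Indeed, in the first case $w_i(s)\ge2$, and in the second $s_1,s_2\le2K+1$. Also, $\|s-s'\|_\infty\le2$ implies $\|w(s)-w(s')\|_\infty\le1$.

Let $R=(3K^2)^{768}$. An \emph{encoding} of $f$ consists of pointers $\pi(w)\in\{1,\dots,R\}$ and a table $\hat f(w,t)\in\{0,\pm e_1,\pm e_2\}$, $1\le t\le R$, such that $\hat f(w,\pi(w))=f(w)$. The family contains one economy for each $f$ and each encoding.

The set of \emph{contracts} is $\K=T\times\{1,\dots,R\}$. Number its elements by $\#\kappa\in\{0,\dots,|\K|-1\}$, and let $b=\Theta(d)$ be the least integer with $2^b>|\K|$. Put
$$\beta=10^{-6},\qquad\delta=10^{-2},\qquad\eps=\beta/b,\qquad\Lambda=\eps^{-1}\ln(3\cdot4^b/\eps)=O(d^2),$$
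and take the vectors of Lemma \ref{order}. For $\kappa=(s,t)$, let $\zeta^i_\kappa\in\R^{6h}$ consist of three blocks, the $j$-th of which is
$$\big(\tfrac13-[i=j]\big)\,(\alpha_{s_j},\ \alpha_{\#\kappa}).$$
The trade of consumer $i$ under $\kappa$ is $z^i_\kappa=(\zeta^i_\kappa,-\zeta^i_\kappa)\in\R^n$, where $n=12h=O(d^5)$. We have $\|z^i_\kappa\|_\infty\le2/3$ and
\begin{equation}\label{zero}
z^1_\kappa+z^2_\kappa+z^3_\kappa=0 .
\end{equation}

Each consumer has a menu. Consumer $i$ gives the contract $\kappa=(s,t)$ the \emph{rank} $r_i(\kappa)=s_i$ and a \emph{sign} $c_i(\kappa)\in\{-1,0,1\}$, as follows.
\begin{itemize}
\item The menus of consumers $i=1,2$ contain all contracts, and $c_i(\kappa)$ is the $i$-th coordinate of $\hat f(w(s),t)$.
\item The menu of consumer 3 contains only the contracts $(s,\pi(w(s)))$, which we call \emph{true}, and $c_3=0$.
\item Every menu also contains an option $o$, with $z^i_o=0$, rank $-1$ and sign $0$.
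\end{itemize}
Consumers 1 and 2 thus depend only on the table, and consumer 3 only on the pointers.

{\it Step 2. The utilities.} Fix a consumer and omit its index. For an option $\kappa$ on its menu, $k\in\{1,2,3\}$, $p\in\Delta$ and real $y,\tau$, put
$$x_{\kappa k}=(r(\kappa)-\tau)_+\,e^{\Lambda(ky-\langle p,z_\kappa\rangle)},\qquad\psi_{\kappa k}(x)=x+[k=2+c(\kappa)]\,(x-\delta)_+^2,$$
$$W(p,y,\tau)=\sum_{\kappa,k}\psi_{\kappa k}(x_{\kappa k}).$$
The function $W$ is continuous, and it is convex and continuously differentiable in $(p,y)$. Where it is positive, it is strictly increasing in $y$ and strictly decreasing in $\tau$. It tends to $+\infty$ as $\tau\to-\infty$ and vanishes for $\tau\ge M$. So the equation $W=1$ has a unique solution $\tau=v(p,y)<M$, which is continuous and strictly increasing in $y$. Define the utility of a net trade by
$$u(z)=\min_{q\in\Delta}v(q,\langle q,z\rangle).$$
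It is continuous, quasiconcave and nondecreasing, and it increases strictly when all coordinates increase.

Evaluate the following quantities at $\tau=v(p,y)$:
$$m_{\kappa k}=x_{\kappa k}\psi'_{\kappa k}(x_{\kappa k}),\quad D=\sum_{\kappa,k}k\,m_{\kappa k},\quad\lambda_\kappa=\frac1D\sum_km_{\kappa k},\quad g=\sum_\kappa\lambda_\kappa z_\kappa .$$
Since $x\psi'(x)\ge\psi(x)$, we have $D\ge1$. Moreover $1/3\le\sum_\kappa\lambda_\kappa\le1$, and the gradient of $W$ in $(p,y)$ is $\Lambda D\,(-g,1)$. We claim that the demand is
\begin{equation}\label{Z}
Z(p,y)=g+(y-\langle p,g\rangle)\one .
\end{equation}

Every affordable $z$ has $u(z)\le v(p,y)=\tau$, and $\langle p,Z\rangle=y$. For $q\in\Delta$ we have $\langle q,Z\rangle-y=\langle g,q-p\rangle$, so convexity gives $W(q,\langle q,Z\rangle,\tau)\ge1$. Hence $u(Z)=\tau$, and $Z$ is optimal.

Conversely, let $z$ be optimal. Then $\langle p,z\rangle=y$, and $q=p$ minimizes $W(q,\langle q,z\rangle,\tau)$ on $\Delta$. The first order condition $\langle z-g,e_j-p\rangle\ge0$ for all $j$ says that $z\ge Z$. So $z$ and $Z$ agree wherever $p_j>0$. Finally, $\|Z\|_\infty\le7/3$ for $|y|\le1$, so the consumption $3\cdot\one+Z$ is positive.

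{\it Step 3. The demand is Lipschitz.} Take two pairs $(p,y)$ and $(p',y')$, labelled so that $v(p,y)\le v(p',y')$, and mark the quantities of the second pair by primes. Put $a=\Lambda(\|p-p'\|_1+3|y-y'|)$. Then $x_{\kappa k}\ge e^{-a}x'_{\kappa k}$ for all $\kappa,k$. Since $\sum x'_{\kappa k}\le1$, this gives $\sum(x'_{\kappa k}-x_{\kappa k})_+\le a$.

The functions $\psi_{\kappa k}$ have slopes in $[1,3]$ on $[0,1]$, and both sums $W$ equal $1$. Hence $\sum(x_{\kappa k}-x'_{\kappa k})_+\le3a$, and $\|x-x'\|_1\le4a$. The map $x\mapsto x\psi'(x)$ is $5$-Lipschitz on $[0,1]$, so $\|m-m'\|_1\le20a$ and $|D-D'|\le60a$. As $D\ge1$ and $\|m'\|_1\le D'$, we get $\|\lambda-\lambda'\|_1\le80a$. Together with \eqref{Z} this proves (i).

{\it Step 4. The choices at zero transfer.} In Steps 4--6 we take $y=0$. Then $x_{\kappa k}$ does not depend on $k$. Denote it by $A_\kappa$, and put $B_\kappa=2A_\kappa(A_\kappa-\delta)_+$. We have
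$$\sum_\kappa\big(3A_\kappa+(A_\kappa-\delta)_+^2\big)=1,\qquad\lambda_\kappa=\frac{3A_\kappa+B_\kappa}D,\qquad D=\sum_\kappa\big(6A_\kappa+(2+c(\kappa))B_\kappa\big).$$
It follows that $3/10\le\sum A_\kappa\le1/3$, $B_\kappa\le A_\kappa$ and $9/5\le D\le3$. Therefore
\begin{equation}\label{lam}
A_\kappa\le\lambda_\kappa\le\tfrac52A_\kappa .
\end{equation}
Restore the index $i$, and put $\lambda^i_\kappa=0$ for contracts that are not on the menu. The formulas for $\lambda_\kappa$ and $D$ give
\begin{equation}\label{vol}
2\sum_{\kappa\in\K}\lambda^i_\kappa+2\lambda^i_o+S_i=1,\qquad\text{where}\quad S_i=\frac1{D^i}\sum_\kappa c_i(\kappa)B^i_\kappa .
\end{equation}

Let $\sigma_i=\lfloor v_i(p,0)\rfloor+1\le M$. Only options of rank at least $\sigma_i$ have positive weight $\lambda^i_\kappa$. On the other hand, an option on the menu with $\langle p,z^i_\kappa\rangle\le0$ satisfies $r_i(\kappa)-v_i(p,0)\le A^i_\kappa\le1/3$, so its rank is at most $\sigma_i$. Applied to $o$, this gives $v_i(p,0)\ge-4/3$ and $\sigma_i\ge-1$. We claim that
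\begin{equation}\label{sum}
\sigma_1+\sigma_2+\sigma_3\ge M-2 .
\end{equation}
Otherwise some $s\in T$ has $s_i>\sigma_i$ for all $i$. The true contract at $s$ is on all three menus, and by \eqref{zero} some consumer $i$ can afford it. Then $s_i\le\sigma_i$, a contradiction.

Define the \emph{cell} $C=\{s\in T:s_j\ge\sigma_j,\ j=1,2,3\}$. By \eqref{sum}, it has at most six points, and
\begin{equation}\label{cell}
0\le s_j-\sigma_j\le2\qquad\forall s\in C,\ j=1,2,3 .
\end{equation}

Finally, a contract with $\langle p,z^i_\kappa\rangle>\eps$ has $A^i_\kappa\le(M+2)e^{-\Lambda\eps}$. By \eqref{lam}, the total weight of such contracts is at most $\frac52\,4^be^{-\Lambda\eps}\le\eps$. Hence
\begin{equation}\label{aff}
\langle p,g_i\rangle\le2\eps .
\end{equation}

{\it Step 5. Market clearing forces agreement.} Let $p$ be an $\eps$-equilibrium, that is, $\sum_iZ_i(p,0)\le\eps\one$. By \eqref{Z} and \eqref{aff}, $\sum_ig_i\le7\eps\one$. This vector has the form $(\bar\zeta,-\bar\zeta)$, so
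\begin{equation}\label{clear}
\|\bar\zeta\|_\infty\le7\eps,\qquad\text{where}\quad\bar\zeta=\sum_i\sum_{\kappa\in\K}\lambda^i_\kappa\zeta^i_\kappa .
\end{equation}
We test this inequality against two kinds of vectors.

Let $X\in\R^{6h}$ have the blocks $(\chi_{(\sigma_j)_+},0)$, $j=1,2,3$, so that $\|X\|_1=3b$. If $\kappa=(s,t)$ has $\lambda^i_\kappa>0$, then $s_i\ge\sigma_i$, and Lemma \ref{order} gives
$$\langle X,\zeta^i_\kappa\rangle\ge\tfrac13\sum_j[s_j<\sigma_j]-\beta\ge\tfrac13[s\notin C]-\beta .$$
Since $\langle X,\bar\zeta\rangle\le21b\eps=21\beta$, we obtain
\begin{equation}\label{out}
\sum_i\ \sum_{\kappa=(s,t),\ s\notin C}\lambda^i_\kappa\le72\beta .
\end{equation}

Next put $\Phi_i(a)=\sum_{\#\kappa<a}\lambda^i_\kappa$ for $0\le a\le|\K|$. Testing the second half of block $j$ of $\bar\zeta$ against $\chi_a$ gives
$$\Big|\tfrac13\sum_i\Phi_i(a)-\Phi_j(a)\Big|\le7b\eps+\beta=8\beta .$$
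Thus $|\Phi_i(a)-\Phi_j(a)|\le16\beta$ for all $i,j,a$. In particular,
\begin{equation}\label{agree}
\Big|\sum_{\kappa\in\K}(\lambda^i_\kappa-\lambda^j_\kappa)\Big|\le16\beta,\qquad|\lambda^i_\kappa-\lambda^j_\kappa|\le32\beta\quad\forall\kappa\in\K .
\end{equation}

{\it Step 6. An $\eps$-equilibrium reveals a zero of $f$.} Let $\kappa^*=(s^*,t^*)$ be a contract of largest weight for consumer 3. We show that $f(w(s^*))=0$.

By \eqref{sum}, some consumer $l$ has $\sigma_l\ge0$. Then $\lambda^l_o=0$, so this consumer puts weight at least $1/3$ on contracts. By \eqref{agree} and \eqref{out}, consumer 3 puts weight at least $1/3-88\beta$ on the true contracts with $s\in C$, of which there are at most six. Hence $\lambda^3_{\kappa^*}\ge0.055$, and $s^*\in C$ by \eqref{out}.

Let $i\in\{1,2\}$. By \eqref{agree} and \eqref{lam}, $\lambda^i_{\kappa^*}\ge0.05$ and $A^i_{\kappa^*}\ge0.02$. Therefore
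\begin{equation}\label{big}
B^i_{\kappa^*}/D^i\ge\tfrac13\cdot2\cdot0.02\cdot0.01>32\beta .
\end{equation}
If a contract $\kappa=(s,t)$ has $B^i_\kappa>0$, then $\lambda^i_\kappa>\delta$. By \eqref{agree} it is true, since $\lambda^3_\kappa>0$, and by \eqref{out} we have $s\in C$. So its sign $c_i(\kappa)$ is the $i$-th coordinate of $f(w(s))$. By \eqref{cell}, the points $w(s)$ with $s\in C$ are equal or adjacent. Hence the nonzero terms of $S_i$ all have the same sign. On the other hand, $S_3=0$, so \eqref{vol} and \eqref{agree} give
\begin{equation}\label{bal}
|S_i-2(\lambda^3_o-\lambda^i_o)|\le32\beta .
\end{equation}

If $f(w(s^*))=e_i$, then $S_i>32\beta$ by \eqref{big}, and so $\lambda^3_o>0$ by \eqref{bal}. This forces $\sigma_3=-1$. Then $s^*_3\le1$ by \eqref{cell}, contrary to \eqref{bd}. If $f(w(s^*))=-e_i$, then in the same way $\lambda^i_o>0$, $\sigma_i=-1$ and $s_i^*\le1$, again contrary to \eqref{bd}. Thus $f(w(s^*))=0$, and $w(s^*)$ lies in the original grid. Note that $s^*$ is determined by $p$ and the pointers.

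{\it Step 7. Proof of (ii).} Use the encoding with $\pi\equiv1$ and $\hat f(w,t)=f(w)$. Given a query $(i,p,y)$, let $\tau_0$ solve $\sum_{\kappa,k}x_{\kappa k}=1$. This equation does not involve $f$, and $v_i(p,y)\ge\tau_0$.

Fewer than $1/\delta=100$ of the terms $x_{\kappa k}$ exceed $\delta$ at $\tau_0$. The others stay at most $\delta$ for all $\tau\ge\tau_0$, and for them $\psi_{\kappa k}(x_{\kappa k})=x_{\kappa k}$ and $\psi'_{\kappa k}(x_{\kappa k})=1$, whatever the signs. So fewer than $100$ evaluations of $f$ determine $v_i(p,y)$ and $Z_i(p,y)$ exactly. By Step 6, an algorithm with $Q$ queries yields one that finds a zero of $f$ with at most $100Q$ evaluations. Lemma \ref{CT} gives $Q=\Omega(K)$.

{\it Step 8. Proof of (iii).} Write each value of $f$ with three bits, so that $f$ is a string of length $J=3K^2$. Split this string between two parties as in Lemma \ref{lift}, and note that $R=I^3$.

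The first party combines its three pointers for a grid point $w$ into one pointer $\pi(w)$. The second party defines $\hat f(w,t)$ as the value written by the three bits that $t$ selects, or as $0$ if these bits are not a valid code. At the added grid points they use the pointer $1$ and the known value of $f$. This is an encoding of $f$.

The first party can now act for consumer 3, and the second for consumers 1 and 2. They run the given protocol, say with $Q$ bits, and then the first party announces $w(s^*)$ with $O(d)$ more bits. By Step 6 this is a zero of $f$ with probability at least $2/3$. Lemmas \ref{lift} and \ref{CT} give $Q+O(d)=\Omega(K)$.
\end{proof}

\begin{remark}\rm
(i) The maps $G_i=-Z_i(\cdot,0)$ are rational sectors of type (d), and for them $L$, $1/r$ and $1/\eps$ are polynomial in $d$. So Theorem \ref{two} fails for three sectors, both for posted prices and for bits. In terms of the number of commodities, the lower bounds are $2^{\Omega(n^{1/5})}$.

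(ii) Since demand is Lipschitz in income, the bounds also hold if markets must clear but budgets may be violated by a small constant multiple of $d^{-3}$.

(iii) An equilibrium can be verified to the same accuracy with $O(n\ln n)$ bits, by announcing rounded prices and trades. The difficulty lies entirely in finding it.
\end{remark}

{\bf Concluding remarks.} For two rational sectors with Lipschitz responses, posted prices find an approximate equilibrium in polynomially many rounds, without monotonicity or homogeneity. For three consumers with convex preferences, no mechanism does so with polynomial communication. Three questions remain open. The algorithm observes the two sectors separately, and we do not know whether their sum suffices. The exponent $1/5$ has not been optimized. Finally, the hard consumers have exponentially long menus, so our argument does not decide whether the problem is PPAD-hard for three consumers with efficiently computable demands.

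\end{document}
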